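# The Minimax Limits of Markov Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling replaces a large data set by a working set of affordable size. Many procedures examine the responses when choosing rows, and Markov subsampling also lets each decision depend on the rows accepted earlier. We determine how accurate such procedures can be when they accept $m$ of $n$ rows, allowing arbitrary adaptivity, any number of passes and any estimator. Under each data distribution, every such procedure carries exactly the same information as one that samples rows independently. For every linear functional on every dominated convex model, the minimax error equals an explicit modulus of continuity up to absolute constants, and independent sampling attains it. For $k$-sparse regression in dimension $d$ with $(1+\delta)$-th noise moments, the minimax error at confidence $1-e^{-t}$ has order $\sqrt{D/m}+(D/n)^{\delta/(1+\delta)}$, where $D=k\log(ed/k)+t$. This rate is attained by favoring large residuals, whereas Markov subsampling based on the Huber criterion can have error of order $1/\log n$. Favoring small residuals is optimal in a different model. If a fraction $\alpha$ of the rows is noiseless and the remaining noise is symmetric and unimodal, order $d\alpha^{-2/3}$ rows are necessary and sufficient for recovery.

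## I. Introduction

Data sets are now often too large for standard estimators to be run on them directly. One remedy divides the rows among many machines and merges the results [2]. Another, which needs far fewer resources, keeps a small subsample and analyzes it in place of the full data.

The quality of a subsample depends on how its rows are chosen. Leverage sampling [3] uses the covariates only. Gradient sampling [4], influence sampling [5], [6] and local case-control sampling [7] also use the responses, through a pilot estimate. Several of these rules are called optimal, in the sense that they minimize the asymptotic variance of a given weighted estimator over independent sampling probabilities. This does not say whether another estimator or a dependent selection rule could do much better.

The question is most pressing under heavy-tailed noise, where the Huber criterion [8] is the standard tool. For noise with $(1+\delta)$-th moments, [9] showed that the optimal exponent of the sample size is $\min\{\delta/(1+\delta),1/2\}$, and [10] studied optimal rates for random designs. Gong et al. [1] proposed Markov subsampling based on the Huber criterion (HMS), a Metropolis-type rule that prefers rows with small loss. They stated an upper bound with the same exponent in the subsample size, and left lower bounds and the high-dimensional case open.

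Minimax results are known when selection does not see the response of the candidate row [11], [12], and adaptive designs of that kind have asymptotic efficiency bounds [13]. Selection that sees the observation has been studied for testing simple hypotheses with censoring sensors [14], [15]. We know of no minimax theory of estimation for adaptive, response-dependent subsampling. For the full data, Donoho and Liu [16] showed that a Hellinger modulus governs all linear functionals on convex models. Under local privacy, Rohde and Steinberger [17] showed that a total variation modulus takes its place. This paper gives the corresponding theory for subsampling, where the relevant distance is the supremum norm of the likelihood ratio.

The main results are the following.

- **Dependence adds no information.** Under any fixed distribution, an adaptive scheme has exactly the Kullback–Leibler divergences of an independent scheme with the same expected size (Theorem 1).
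- **The minimax error is a modulus of continuity.** This holds for all linear functionals on dominated convex models, in finite samples and with absolute constants (Theorem 2). For smooth parameters with a symmetric influence function, no scheme improves the variance of influence sampling by more than a factor of two (Theorem 3).
- **Heavy-tailed regression has no phase transition in the subsample size.** We find the minimax rate in low and high dimensions and attain it in polynomial time (Theorem 4).
- **The value of small-loss selection depends on the noise.** HMS converges only at rate $1/\log n$ for a bounded, centered, skewed noise (Theorem 5). For symmetric noise with a noiseless fraction, small-loss selection is optimal and gives a polynomial saving (Theorem 6).

Section II defines the problem and Section III describes the regression algorithm. Section IV develops the minimax theory, Section V studies small-loss selection, and Section VI concludes.

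## II. Notations and Preliminaries

### A. Notations

We write $Pg=\int g\,dP$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The Euclidean norm is $\|\cdot\|$, the sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $e_1,\dots,e_d$ is the standard basis. The letters $c,C$ denote positive constants that may change from line to line.

Throughout, $t\ge3$ and $m\le n$. The data processing inequality gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$ for every event $E$. Hence
$$P(E)\ge\tfrac12\ \text{ and }\ \mathrm{KL}(P\|Q)\le t/5\quad\Longrightarrow\quad Q(E)\ge\tfrac14e^{-2t/5}>e^{-t}.\tag{1}$$

### B. Subsampling Schemes

The data are independent rows $z_1,\dots,z_n$ in a standard Borel space $\mathcal Z$.

**Definition 1.** A *scheme with budget $m$* draws a random seed and then makes a bounded, but arbitrarily large, number of proposals. In each proposal it uses its transcript so far to choose an index $i$ and a function $a:\mathcal Z\to[0,1]$. Row $i$ is accepted with probability $a(z_i)$. The transcript records $z_i$ after an acceptance, and only the fact of rejection otherwise. Rows may be proposed repeatedly, and at most $m$ distinct rows are accepted. An estimator is any function of the final transcript, which includes the seed.

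Pilot and burn-in rows count toward the budget, while rejections are free. The definition covers HMS, pilot-based Poisson sampling and multistage rules. A procedure that only stops almost surely can be cut off so late that our lower bounds are unaffected. In the regression lower bounds the scheme may also know all covariates in advance, which covers leverage sampling and all other design-based rules.

*Independent subsampling* proposes each row once with one fixed function $a$, and stops if the budget is reached.

We write $T_P$ for the law of the transcript when the data law is $P$. For a single row with law $P$ and a function $A:\mathcal Z\to[0,1]$, we write $P^A$ for the law of the observation that equals $z$ with probability $A(z)$ and is blank otherwise.

**Definition 2.** Let the rows be i.i.d. from $P\in\mathcal P$, and let $\theta(P)$ be the target. The *minimax error* $\mathcal R(n,m,t)$ is the infimum of all $r$ for which some scheme with budget $m$ and some estimator satisfy
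$$\sup_{P\in\mathcal P}\Pr\{\|\hat\theta-\theta(P)\|>r\}\le e^{-t}.$$

**Definition 3.** For laws $P,Q$ with densities $p,q$, put $u=(p-q)/(p+q)$. For $s,h\ge0$ and real-valued $\theta$, define
$$\mathcal H_s(P,Q)=(P+Q)(|u|-s)_+^2,$$
$$\omega(s,h)=\sup\{\theta(P)-\theta(Q):P,Q\in\mathcal P,\ \mathcal H_s(P,Q)\le h^2\}.$$

The divergence $\mathcal H_0$ is equivalent to the squared Hellinger distance. For $s>0$, relative differences between the densities of size at most $s$ are ignored.

### C. Huber Regression

The linear model is
$$y_i=\langle x_i,\beta^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{2}$$
where $\beta^*\in\mathbb R^d$ has at most $k$ nonzero entries. The choice $k=d$ imposes no sparsity. We put $D=k\log(ed/k)+t$.

The Huber loss $\ell_\tau$ vanishes at zero and has derivative $\varphi_\tau(r)=\operatorname{sign}(r)\min\{|r|,\tau\}$. Given a pilot $\beta_0$, let $r_i=y_i-\langle x_i,\beta_0\rangle$. From its current row $i$, HMS proposes uniformly random rows $j$ until one is accepted, using the acceptance probability $\min\{1,\ell_\tau(r_i)/\ell_\tau(r_j)\}$. It then fits Huber regression to the chain of accepted rows.

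## III. Subsampling Based on the Reverse Huber Criterion

A residual $r$ that is accepted with probability $a$ and weighted by $1/a$ has second moment $r^2/a$. Charging $\kappa^2$ for each acceptance leads to
$$\inf_{0<a\le1}\frac{r^2/a+\kappa^2a}{2\kappa}=\begin{cases}|r|,&|r|\le\kappa,\\ (r^2+\kappa^2)/(2\kappa),&|r|>\kappa.\end{cases}$$
This is the reverse Huber function of [18]. The optimal choice $a=\min\{1,|r|/\kappa\}$ is classical sampling proportional to size [19]. Our procedure applies it in three steps.

- **Pilot estimation.** A uniform subsample gives a pilot with bounded error. The pilot need not be consistent.
- **Residual subsampling.** The remaining rows are accepted independently, and all rows with very large residuals are kept.
- **Correction.** The weighted residuals determine one penalized Newton step. They are truncated at the level suited to the *full* sample size.

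In the algorithm, $c_1,C_1,C_2$ depend only on the constant $K$ in Assumption 2 below.

**Algorithm 1.** Put $m_0=\lfloor m/3\rfloor$ and
$$\kappa=\frac{C_1n}{m},\qquad\tau=\Big(\frac nD\Big)^{1/(1+\delta)},\qquad\epsilon=C_2\Big\{\sqrt{\frac Dm}+\Big(\frac Dn\Big)^{\delta/(1+\delta)}\Big\}.$$

1. Accept the first $m_0$ rows. Let $\beta_0$ minimize $\frac1{m_0}\sum_i|y_i-\langle x_i,\beta\rangle|+\frac{c_1}{3\sqrt k}\|\beta\|_1$ on these rows.
2. Accept the next $m_0$ rows, and let $\hat\Sigma$ be their average of $x_ix_i^\top$.
3. While the budget lasts, accept each remaining row with probability $a_i=\min\{1,|r_i|/\kappa\}$. Put $\tilde r_i=\varphi_\tau(r_i)/a_i$ for accepted rows and $\tilde r_i=0$ otherwise. Let $\hat g$ be the average of $\tilde r_ix_i$ over these $n-2m_0$ rows.
4. Output a minimizer $\hat\beta$ of
$$\tfrac12(\beta-\beta_0)^\top\hat\Sigma(\beta-\beta_0)-\langle\hat g,\beta\rangle+\tfrac{2\epsilon}{\sqrt k}\|\beta\|_1,$$
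or $\beta_0$ if there is none.

The algorithm makes one pass, at cost $O(nd)$, and solves two convex programs whose sizes do not depend on $n$.

## IV. Theoretical Assessments of Subsampling Estimators

The first assumption is used for the general characterization. The other two are used for regression.

**Assumption 1 (Convex model).** The set $\mathcal P$ is convex and dominated by a $\sigma$-finite measure $\nu$. The functional $\theta:\mathcal P\to\mathbb R$ is affine.

**Assumption 2 (Design).** For a constant $K\ge2$ and all unit vectors $u$, we have $\mathbb E\langle x,u\rangle^2\ge1$ and $\|\langle x,u\rangle\|_{\psi_2}\le K$.

**Assumption 3 (Errors).** We have $\mathbb E(\varepsilon\mid x)=0$. For some $\delta\in(0,1]$, the function $v_\delta(x)=\mathbb E(|\varepsilon|^{1+\delta}\mid x)$ satisfies $\mathbb Ev_\delta(x)^2\le1$.

By Hölder's inequality, Assumption 2 gives $\mathbb E|\langle x,u\rangle|\ge c_1$ for some $c_1=c_1(K)>0$. Assumption 3 allows skewed and heteroscedastic errors. Both assumptions concern the original rows, and nothing is assumed about the selected ones.

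We use four known results.

**Lemma 1 (Minimax theorem [20]).** Let $\mathcal G$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $F:\mathcal G\times\mathcal Y\to\mathbb R$ is convex and lower semicontinuous in $g$ and affine in $y$, then $\min_g\sup_yF=\sup_y\min_gF$.

**Lemma 2 (Bernstein [21, Thm. 2.10]).** Let $Y_1,\dots,Y_n$ be i.i.d. with $\mathbb E|Y_1|^j\le\frac{j!}2\sigma^2B^{j-2}$ for all $j\ge2$. With probability at least $1-2e^{-x}$, their average is within $\sqrt{2\sigma^2x/n}+Bx/n$ of its mean. If $\mathbb EY_1^2\le\sigma^2$ and $|Y_1|\le b$, one may take $B=b/3$.

**Lemma 3 (Talagrand; see [22, Sec. 8.6]).** Let $\mathcal V$ be a subset of the Euclidean unit ball that contains $0$ and has Gaussian width $w$. Let $(Z_v)$ be a centered process with $Z_0=0$ and $\|Z_v-Z_{v'}\|_{\psi_2}\le L\|v-v'\|$. Then $\sup_{\mathcal V}|Z_v|\le CL(w+\sqrt x)$ with probability at least $1-2e^{-x}$.

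**Lemma 4 (van Trees [23]).** Consider a smooth model indexed by $v\in\mathbb R^d$, with Fisher information $I(v)$ and a $C^1$ target $\vartheta(v)\in\mathbb R^d$. Let $\pi$ be a smooth, compactly supported prior density with $J(\pi)=\int\|\nabla\pi\|^2/\pi<\infty$. Every estimator satisfies
$$\int\mathbb E_v\|\hat\theta-\vartheta(v)\|^2\,d\pi\ge\frac{(\int\operatorname{div}\vartheta\,d\pi)^2}{\int\operatorname{tr}I\,d\pi+J(\pi)}.$$

### A. Removing the Dependence

The first theorem underlies all the minimax lower bounds. The product formula in its proof is the factorization familiar from communication protocols; see, for example, [24].

**Theorem 1.** *Fix a scheme with budget $m$ and a data law $P=P_1\otimes\cdots\otimes P_n$. There are random functions $A_1,\dots,A_n:\mathcal Z\to[0,1]$ with the following properties.*

*(i) The sum $\sum_i\mathbb E[P_iA_i]$ equals the expected number of accepted rows, and so is at most $m$.*

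*(ii) For every product law $Q$ such that all $\log(dQ_i/dP_i)$ are bounded,*
$$\mathrm{KL}(T_P\|T_Q)=\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(P_i^{A_i}\,\|\,Q_i^{A_i}\big).\tag{3}$$

*Proof.* For a row $i$ that has not been accepted, let $w_i$ be the product of the functions $1-a$ over its proposals. Given the transcript, these rows are independent with laws proportional to $w_iP_i$. This follows by induction from Bayes' rule, since each proposal involves only one row. Conditioning the full likelihood ratio on the transcript therefore gives, whenever $Q_i\ll P_i$ for all $i$,
$$\frac{dT_Q}{dT_P}=\prod_{i\text{ accepted}}\frac{dQ_i}{dP_i}(z_i)\prod_{i\text{ not accepted}}\frac{Q_iw_i}{P_iw_i}.\tag{4}$$

Give each row its own sequence of uniform variables for deciding its proposals. For each $i$, define a second run with the same seed, rows and uniform variables, in which every proposal of row $i$ is declared rejected. The scheme may be extended arbitrarily to impossible transcripts. Let $1-A_i$ be the product of $1-a$ over the proposals of row $i$ in this run.

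The function $A_i$ is independent of $z_i$ and of the uniform variables of row $i$. The true run agrees with the second run until row $i$ is first accepted. Hence, given $A_i$ and $z_i$, row $i$ is accepted with probability $A_i(z_i)$. This proves (i).

If row $i$ is never accepted, the two runs coincide and $w_i=1-A_i$. Thus, given $A_i$, the $i$-th factor of (4) is $dQ_i^{A_i}/dP_i^{A_i}$ evaluated at an observation with law $P_i^{A_i}$. Taking the expectation of minus the logarithm of (4) proves (ii). ∎

**Remark 1.** The right side of (3) belongs to a procedure that draws the functions $A_i$ before seeing the data and then samples the rows independently. One such procedure works for all alternatives $Q$. It depends on $P$, so the only use of adaptivity is to discover which acceptance functions suit the unknown law.

**Proposition 1.** *Let $Q_i=(1+u_i)P_i$ with $|u_i|\le1/2$. For every scheme with budget $m$ and every $s\ge0$,*
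$$\mathrm{KL}(T_P\|T_Q)\le16s^2m+2\sum_{i=1}^nP_i(|u_i|-s)_+^2.\tag{5}$$

*Proof.* Consider one row with law $P$ and a fixed function $A$. For a bounded, possibly vector-valued $f$ with $Pf=0$, let $\bar f$ be the conditional mean of $f(z)$ given the observation. Since $P((1-A)f)=-P(Af)$, this vector has norm at most $\|f\|_\infty\min\{PA,1-PA\}$. Therefore
$$\mathbb E\|\bar f\|^2=P(A\|f\|^2)+\frac{\|P((1-A)f)\|^2}{1-PA}\le2\|f\|_\infty^2\,PA,\tag{6}$$
where the fraction is zero if $PA=1$.

Because $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we have $\mathrm{KL}(P^A\|Q^A)\le\mathbb E\bar u^2$. Clip $u$ to $[-s,s]$ and subtract the mean of the result to obtain $f_1$. Put $f_2=u-f_1$. Then $|f_1|\le2s$ and $Pf_2^2\le P(|u|-s)_+^2$. By (6) for $f_1$ and Jensen's inequality for $f_2$,
$$\mathbb E\bar u^2\le16s^2PA+2P(|u|-s)_+^2.$$
Summing over the rows with Theorem 1 gives (5). ∎

### B. The Minimax Error in Convex Models

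The next theorem is the general characterization. Its upper bound uses convex duality, in the manner of [25], [26].

**Theorem 2.** *Under Assumption 1, let $12t\le m\le n$ and $\omega=\omega(\sqrt{t/m},\sqrt{t/n})$. Then*
$$\frac{\omega}{20}\le\mathcal R(n,m,t)\le5\omega.$$
*The upper bound is attained by independent subsampling, with no pilot and an inverse-probability-weighted estimator.*

*Proof.* Put $s=\sqrt{t/m}$ and $h=\sqrt{t/n}$. For $P,Q\in\mathcal P$, let $M=(P+Q)/2$, so that $P=(1+u)M$ and $Q=(1-u)M$. For $J\ge1$, the laws $P_J=(1+u/J)M$ and $Q_J=(1-u/J)M$ belong to $\mathcal P$ and satisfy
$$\theta(P_J)-\theta(Q_J)=\frac{\theta(P)-\theta(Q)}J,\qquad\mathcal H_{s/J}(P_J,Q_J)=\frac{\mathcal H_s(P,Q)}{J^2}.\tag{7}$$

*Lower bound.* Suppose $\mathcal H_s(P,Q)\le h^2$ and $\theta(P)>\theta(Q)$. Proposition 1, with threshold $s/10$, gives
$$\mathrm{KL}(T_M\|T_{P_{10}})\le\frac{16s^2m+nh^2}{100}<\frac t5.$$
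The same bound holds for $Q_{10}$. One of the events $\{\hat\theta\le\theta(M)\}$ and $\{\hat\theta\ge\theta(M)\}$ has probability at least $1/2$ under $M$. By (1), under $P_{10}$ or $Q_{10}$ the error is at least $(\theta(P)-\theta(Q))/20$ with probability greater than $e^{-t}$. Taking the supremum over pairs proves the lower bound.

*Upper bound.* We may assume $\omega<\infty$. If $\omega=0$, replace it below by an arbitrarily small positive number. Put $b=2\omega/h^2$ and $\rho(g)=s|g|+g^2/(2b)$. For $\|g\|_\infty\le b$, define
$$F(g;P,Q)=\theta(P)-\theta(Q)-(P-Q)g+(P+Q)\rho(g).$$
For fixed $(P,Q)$, the minimum is attained at $g=b\operatorname{sign}(u)(|u|-s)_+$. It equals
$$\theta(P)-\theta(Q)-\omega\,\mathcal H_s(P,Q)/h^2.$$
Take $J=1\vee(\mathcal H_s(P,Q)/h^2)$ in (7). Since $\mathcal H_s\le\mathcal H_{s/J}$, we obtain $\theta(P)-\theta(Q)\le J\omega$. The minimum is therefore at most $\omega$.

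The ball $\{\|g\|_\infty\le b\}$ is weak-star compact in $L^\infty(\nu)$. The function $F$ is affine in $(P,Q)$. In $g$ it is convex and continuous for the $L^2(P+Q)$ norm, hence weakly lower semicontinuous there, and hence weak-star lower semicontinuous. Lemma 1 gives a single $g$ with $F(g;P,Q)\le\omega$ for all $P,Q$.

Put $\alpha_\pm=\sup_P\{\pm(\theta(P)-Pg)+P\rho(g)\}$. Then $\alpha_++\alpha_-\le\omega$. With $c_0=(\alpha_+-\alpha_-)/2$, it follows that
$$|\theta(P)-c_0-Pg|+sP|g|+\frac{Pg^2}{2b}\le\frac\omega2\qquad\text{for all }P\in\mathcal P.\tag{8}$$

Accept each row with probability $a=\min\{1,|g|/\kappa\}$, where $\kappa=s\omega n/t\le b$. By (8), the expected number of acceptances is at most $m/2$. By Chernoff's bound, the budget is exceeded with probability at most $e^{-m/6}\le e^{-2t}$.

Ignoring the budget, let $Y_i=g(z_i)/a(z_i)$ for accepted rows and $Y_i=0$ otherwise. Then $\mathbb EY_i=Pg$, $|Y_i|\le b$ and
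$$\mathbb EY_i^2\le Pg^2+\kappa P|g|\le\frac{5\omega^2n}{2t}.$$
Let $\hat\theta=c_0+n^{-1}\sum_iY_i$. Lemma 2 with $x=2t$, together with (8), gives
$$|\hat\theta-\theta(P)|\le\big(\sqrt{10}+\tfrac43+\tfrac12\big)\omega\le5\omega.$$
The total failure probability is at most $3e^{-2t}\le e^{-t}$. ∎

**Remark 2.** The modulus is often easy to compute, because $\mathcal H_s(P,Q)\le h^2$ implies
$$|Pg-Qg|\le s(P+Q)|g|+h\sqrt{(P+Q)g^2}.$$
For example, consider the $j$-th derivative of a density at an interior point, over a Hölder ball of order $\gamma>j$. Taking $g$ to be a kernel gives an upper bound on $\omega$, and the usual bump perturbation gives a matching lower bound. At fixed confidence, the minimax error has order
$$m^{-(\gamma-j)/(2\gamma)}+n^{-(\gamma-j)/(2\gamma+1)}.$$

### C. Smooth Parameters

Let $\theta$ now take values in $\mathbb R^d$ and be defined on all laws $(1+u)P$ with $\|u\|_\infty$ small. We say that $\theta$ has *influence function* $\psi\in L^1(P)$, with $P\psi=0$, if the following holds. For every bounded $S:\mathcal Z\to\mathbb R^d$ with $PS=0$, the map $v\mapsto\theta((1+\langle v,S\rangle)P)$ is $C^1$ near zero and has Jacobian $P(\psi S^\top)$ at zero.

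**Theorem 3.** *Let $V=\min_{c\in\mathbb R^d}(P\|\psi-c\|)^2$. For every small $\eta>0$, every sequence $n=n(m)$, and all schemes with budget $m$ and all estimators,*
$$\liminf_{m\to\infty}\ \sup_{Q=(1+u)P,\ \|u\|_\infty\le\eta}m\,\mathbb E_Q\|\hat\theta-\theta(Q)\|^2\ge\frac V2.$$

*Proof.* Let $c$ attain the minimum. Its first-order condition gives a function $S$ with $\|S\|\le1$ and $PS=0$ that equals $(\psi-c)/\|\psi-c\|$ wherever $\psi\ne c$. Thus $P\langle\psi,S\rangle=\sqrt V$.

Put $P_v=(1+\langle v,S\rangle)P$ and $\vartheta(v)=\theta(P_v)$ for $\|v\|\le\eta'\le\eta$. Then $\operatorname{div}\vartheta(0)=\sqrt V$, and the score of one row has norm at most $1/(1-\eta')$.

By (4), the transcript likelihood is a polynomial in $v$ with bounded coefficients, and it is bounded away from zero. Expanding both sides of (3) to second order shows that the transcript's Fisher information is the sum of the expected single-row informations. By (6), its trace is at most $2m/(1-\eta')^2$. Apply Lemma 4 with a prior supported in $\{\|v\|<\eta'\}$. Let $m\to\infty$ and then $\eta'\to0$. ∎

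**Remark 3.** When $m/n\to0$, influence sampling has asymptotic total variance $(P\|\psi\|)^2/m$ under the conditions of [5], [6]. This equals $V/m$ if $\psi$ is symmetric. It is always at most $4V/m$, since $\|c\|\le P\|\psi-c\|$. Theorem 3 therefore limits the gain of any other scheme to a factor of two in the symmetric case, and eight in general.

The constant $1/2$ cannot be raised. For the mean of a fair coin, $V=1/4$. Accept only heads, and divide $m$ by the number of rows needed to find $m$ of them. This estimator has asymptotic variance $1/(8m)$.

### D. Heavy-Tailed Regression

**Theorem 4.** *Let $\mathcal P$ consist of all laws (2) with $k$-sparse $\beta^*$ that satisfy Assumptions 2 and 3, and let the target be $\beta^*$. If $C_0D\le m\le n$, then*
$$\mathcal R(n,m,t)\asymp\sqrt{\frac Dm}+\Big(\frac Dn\Big)^{\delta/(1+\delta)}.\tag{9}$$
*Here $C_0$ and the implied constants depend only on $K$. Algorithm 1 attains the upper bound. The lower bound holds even if all covariates are known in advance.*

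*Proof of the upper bound.* Put $N(v)=\|v\|+\|v\|_1/\sqrt k$. Let $\|\zeta\|_{(k)}$ be the Euclidean norm of the $k$ entries of $\zeta$ that are largest in absolute value. The other entries are at most $\|\zeta\|_{(k)}/\sqrt k$ in absolute value, and $\beta^*$ is $k$-sparse. Hence
$$\langle\zeta,v\rangle\le\|\zeta\|_{(k)}N(v),\qquad\|\beta^*+v\|_1-\|\beta^*\|_1\ge\|v\|_1-2\sqrt k\|v\|.\tag{10}$$
There is a set $\mathcal N$ of at most $\binom dk5^k$ unit vectors such that $\|\zeta\|_{(k)}\le2\max_{u\in\mathcal N}\langle\zeta,u\rangle$ for all $\zeta$. In particular, $\{N\le1\}$ has Gaussian width at most $C\sqrt D$. Each of the five events used below fails with probability at most $e^{-2t}$.

*Step 1: the pilot.* The centered average of $|\varepsilon-\langle x,v\rangle|-|\varepsilon|$ over the first batch has sub-Gaussian increments with constant $C/\sqrt m$. The mean of each term is at least $c_1\|v\|-2$, since $\mathbb E|\varepsilon|\le1$.

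Put $R=13/c_1$. By Lemma 3 and (10), for all $v$ with $N(v)=R$, the pilot objective at $\beta^*+v$ exceeds its value at $\beta^*$ by at least
$$c_1R/3-2-CR\sqrt{D/m}.$$
This is positive when $C_0$ is large. By convexity, $\Delta=\beta^*-\beta_0$ satisfies $\|\Delta\|\le R$. We condition on such a pilot.

*Step 2: the weighted residuals.* We have $r=\varepsilon+\langle x,\Delta\rangle$. The function $G(x)=1+\mathbb E(|r|^{1+\delta}\mid x)$ satisfies $\mathbb EG^2\le C$, and $\mathbb E|r|\le C$. For large $C_1$, step 3 of the algorithm accepts at most $m/6$ rows in expectation. It accepts more than $m/3$ with probability at most $e^{-m/18}$, so we may ignore the budget.

By construction, $|\tilde r|\le\tau\vee\kappa$ and
$$\mathbb E(\tilde r^2\mid x)\le\mathbb E\big(\varphi_\tau(r)^2+\kappa|r|\ \big|\ x\big)\le(\tau^{1-\delta}+\kappa)G(x).$$
For a unit vector $u$, the Cauchy–Schwarz inequality gives $\mathbb E[G(x)|\langle x,u\rangle|^j]\le C^jj!$. Thus Lemma 2 applies to $\tilde r\langle x,u\rangle$ with $\sigma^2=C(\tau^{1-\delta}+\kappa)$ and $B=C(\tau+\kappa)$.

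Let $\Sigma=\mathbb Exx^\top$. Then $\mathbb E(rx)=\Sigma\Delta$ and $\mathbb E(\tilde rx)=\mathbb E(\varphi_\tau(r)x)$. Since $|r-\varphi_\tau(r)|\le\tau^{-\delta}|r|^{1+\delta}$, the bias in each direction is at most $C\tau^{-\delta}$. A union bound over $\mathcal N$ yields
$$\|\hat g-\Sigma\Delta\|_{(k)}\le C\Big\{\sqrt{\frac{(\tau^{1-\delta}+\kappa)D}n}+\frac{(\tau+\kappa)D}n+\tau^{-\delta}\Big\}.$$
Lemma 2 applied to $\langle x,u\rangle\langle x,\Delta\rangle$ on the second batch similarly gives $\|(\hat\Sigma-\Sigma)\Delta\|_{(k)}\le C\sqrt{D/m}$. For large $C_2$, we conclude that $\|\hat g-\hat\Sigma\Delta\|_{(k)}\le\epsilon$.

*Step 3: the correction.* Apply Lemma 3 to the centered average of $|\langle x,v\rangle|$ over the second batch. By homogeneity, for all $v$,
$$(v^\top\hat\Sigma v)^{1/2}\ge c_1\|v\|-C\sqrt{D/m}\,N(v).\tag{11}$$
By (10), the final objective at $\beta^*+v$ exceeds its value at $\beta^*$ by at least
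$$\tfrac12v^\top\hat\Sigma v+\epsilon\|v\|_1/\sqrt k-5\epsilon\|v\|.$$
If this is nonpositive, then $N(v)\le6\|v\|$. In that case (11) gives $v^\top\hat\Sigma v\ge c_1^2\|v\|^2/4$, and so $\|v\|\le40\epsilon/c_1^2$. A minimizer therefore exists and has error at most $C\epsilon$. The failure probability is at most $5e^{-2t}\le e^{-t}$. ∎

*Proof of the lower bound.* Let $x$ be uniform on $\{-1,1\}^d$. Consider a subfamily indexed by the $k$-sparse $\beta$ with $\|\beta\|\le\sqrt{D/m_*}$. Suppose that setting one coordinate of size $\mu$ to zero changes the transcript law by divergence at most $m_*\mu^2$, in either direction. We claim that
$$\mathcal R(n,m,t)\ge c\sqrt{D/m_*}.\tag{12}$$

First compare $0$ with $\pm\mu e_1$, where $m_*\mu^2=t/5$. By (1), $\mathcal R\ge\sqrt{t/(5m_*)}$.

Next form $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. In each block choose, uniformly and independently, one of the $B=2\lfloor d/k\rfloor$ vectors $\pm\mu e_j$, where now $m_*\mu^2=(\log B)/100$. Decode each block of $\hat\beta$ to its nearest candidate.

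Fix the other blocks, and let $p$ be the probability that a given block is decoded correctly. Compare with the parameter in which this block is zero. By data processing, the divergence of $\mathrm{Bernoulli}(p)$ from $\mathrm{Bernoulli}(1/B)$ is at most $(\log B)/100$. This forces $p\le3/4$. Hence at least $k/8$ blocks are wrong with probability at least $1/7>e^{-t}$. Each wrong block adds at least $\mu^2/2$ to the squared error, so $\mathcal R\ge\mu\sqrt k/4$. The two bounds together prove (12).

For the first term of (9), let the noise be independent of $x$ with density $e^{-2|z|}$. Given the covariates, changing one coordinate by $\mu\le1/5$ multiplies the density of each response by a factor $1+u_i$ with $|u_i|\le5\mu/2$. Proposition 1 then gives
$$\mathrm{KL}\le100m\mu^2.\tag{13}$$
So (12) holds with $m_*=100m$.

For the second term we use responses that are rarely nonzero, as in [10]. Put $q=D/n$ and $H=q^{-1/(1+\delta)}/10$. Let
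$$y=\xi\,\big(\langle x,\beta\rangle/q+HW\big),$$
where $\xi\sim\mathrm{Bernoulli}(q)$, $W\sim N(0,1)$ and $x$ are independent. Then $\mathbb E(y\mid x)=\langle x,\beta\rangle$ and
$$v_\delta(x)\le4q^{-\delta}|\langle x,\beta\rangle|^{1+\delta}+2qH^{1+\delta}.$$
If $\|\beta\|\le qH$, the $L^2$ norm of this function is at most $(4\sqrt3+2)/10<1$. Changing one coordinate by $\mu$ gives full-data divergence $D\mu^2/(2q^2H^2)$. Hence (12) holds with $m_*=D/(qH)^2$, which gives $\mathcal R\ge cqH\ge c(D/n)^{\delta/(1+\delta)}$. ∎

**Remark 4.** The tail index appears in (9) only through $n$. For $\delta<1$, the full-data rate is retained exactly when $m\gtrsim D(n/D)^{2\delta/(1+\delta)}$. Heavier tails therefore permit smaller subsamples.

Seeing the responses is essential. If acceptance does not depend on the candidate's response, the divergence in the last construction accumulates over only $m$ rows. Taking $q=D/m$ then gives the lower bound $c(D/m)^{\delta/(1+\delta)}$.

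## V. Assessments of Small-Loss Selection

### A. A Lower Bound for HMS

Following the analysis in [1], we take the $m$ accepted rows to be a stationary trajectory of the chain, with repetitions kept.

**Theorem 5.** *Let $d=1$ and $x\equiv1$. Let the noise have the centered density $f(z)=\frac29(2-z)$ on $[-1,2]$. Suppose $\tau\ge4$ and $m/\log^4n\to\infty$. Suppose also that the pilot is independent of the $n$ rows and satisfies $\beta_0-\beta^*=o_P(1/\log n)$. Then*
$$(\hat\beta_{\mathrm{HMS}}-\beta^*)\log n\ \xrightarrow{\ P\ }\ \frac{b}{8f(0)^2}<0,\qquad b=\mathbb E\frac{\varepsilon_1}{\varepsilon_1^2\vee\varepsilon_2^2}.$$

*Proof.* With probability tending to one, $|\beta_0-\beta^*|\le1/2$. All relevant losses are then quadratic, and $\hat\beta_{\mathrm{HMS}}-\beta_0$ is the average residual along the chain.

Label the rows so that $|r_1|\le\dots\le|r_n|$. The chain is the reversible walk with edge weights $r_{i\vee j}^{-2}$. Its invariant law is
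$$\pi_i=\frac1Z\sum_jr_{i\vee j}^{-2},\qquad Z=\sum_i(2i-1)r_i^{-2}.$$

Let $G$ be the distribution function of $|r|$ given the pilot. Then $G(z)=2f(\beta_0-\beta^*)z$ for $z\le1/2$, and $G^{-1}(u)\asymp u$ on $(0,1)$. We may write $|r_i|=G^{-1}(S_i/S_{n+1})$, where $S_i$ are partial sums of independent standard exponentials.

Since $S_i/i\to1$ almost surely, the ratios $n|r_i|/i$ and their reciprocals are $O_P(1)$ uniformly in $i$. Also $\sum_{i\le n}(2i-1)/S_i^2\sim2\log n$, while rows with $|r_i|>1/2$ contribute $O(n^2)$ to $Z$. Therefore
$$Z=(8f(0)^2+o_P(1))\,n^2\log n.\tag{14}$$

Next we show that
$$\frac Z{n^2}\sum_i\pi_ir_i=\frac1{n^2}\sum_{i,j}\frac{r_i}{r_i^2\vee r_j^2}\xrightarrow{\ P\ }b.\tag{15}$$
The diagonal terms contribute $O_P(\log n/n)$. The off-diagonal terms with $|r_i|\vee|r_j|<\eta$ contribute $O(\eta)$ in absolute mean. On the remaining pairs the kernel is bounded and almost everywhere continuous, so the law of large numbers for U-statistics applies. Letting $\eta\to0$ proves (15).

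The function $W(z)=\mathbb E(z^2\vee\varepsilon^2)^{-1}$ is strictly decreasing on $(0,2)$. Since $\mathbb E\varepsilon=0$,
$$b=\int_0^2z\,\{W(z)-W(1)\}\{f(z)-f(-z)\}\,dz.$$
The last factor is negative on $(0,1)$ and positive on $(1,2)$. Hence $b<0$.

It remains to bound the fluctuation along the chain. Divide the indices into blocks $[2^l,2^{l+1})$, merging an incomplete last block with its predecessor. For a function $g$ on the rows, put
$$\mathcal E(g)=\sum_{i,j}\frac{(g_i-g_j)^2}{(i\vee j)^2}.$$
Choose an independent uniform index in each block and telescope. By the Cauchy–Schwarz inequality, the average of $(g_i-g_1)^2$ over any block is at most $C\mathcal E(g)\log n$. Since $\pi_i=O_P(1)\,n^2/(iZ)$ uniformly in $i$, summing over the blocks gives
$$\operatorname{Var}_\pi g\le O_P(\log^2n)\,\frac{n^2}Z\,\mathcal E(g).$$
The quantity $n^2\mathcal E(g)/Z$ is at most $O_P(1)$ times the Dirichlet form of the chain. The inverse spectral gap is therefore $O_P(\log^2n)$.

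The residuals are bounded and the chain is reversible. Given the data, their average thus has variance $O_P(\log^2n/m)=o_P(\log^{-2}n)$. Combining this with (14) and (15) completes the proof. ∎

**Remark 5.** The theorem covers an exact pilot, and also a least squares pilot fitted to $m$ separate rows. In the latter case HMS turns an error of order $m^{-1/2}$ into one of order $1/\log n$. The bound in [1, Thm. 1] assumes that the errors are centered under the invariant law of the chain. Selection by residual does not preserve centering, so that assumption fails here.

### B. When Small Losses Are the Right Choice

The aim of HMS is to find clean rows among very noisy ones. The following model makes this aim precise.

**Assumption 4 (Clean fraction).** In (2), the law of $x$ and the vector $\beta^*\in\mathbb R^d$ are arbitrary. The noise is independent of $x$. It is zero with probability at least $\alpha$, and otherwise has a symmetric unimodal density.

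A row is *clean* if its noise is zero. An estimate *succeeds* if $\Pr_x\{\langle x,\hat\beta\rangle=\langle x,\beta^*\rangle\}\ge0.9$. When $x$ has a density, this means $\hat\beta=\beta^*$.

**Theorem 6.** *There are absolute constants $c,C$ such that the following holds for $\alpha\le c$ and $n\ge Cd/\alpha$. The smallest budget that guarantees success with probability $0.9$, under every law satisfying Assumption 4, is*
$$m\asymp d\,\alpha^{-2/3}.$$
*It is attained by accepting the rows with small residuals from a pilot. Independent subsampling without a pilot needs $m\ge cd/\alpha$.*

*Proof of the upper bound.* Let $m=\lceil C_3d\alpha^{-2/3}\rceil$ and $m_0=\lfloor m/3\rfloor$, with $C_3$ chosen last. Accept $m_0$ rows. In the manner of regression depth [27], let $\beta_0$ minimize
$$\sup_v\frac1{m_0}\sum_i\operatorname{sign}(y_i-\langle x_i,\beta\rangle)\operatorname{sign}\langle x_i,v\rangle.$$
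Each summand is a signed sum of four indicators of intersections of two half-spaces. By the VC inequality [22, Sec. 8.3], with probability $0.99$ all these averages are within $C\sqrt{d/m_0}$ of their means. At $\beta=\beta^*$ the means vanish.

Put $\Delta=\beta^*-\beta_0$ and $G(w)=\Pr\{|\varepsilon|<w\}$. Taking $v=\Delta$ and using symmetry gives
$$\mathbb E_xG(|\langle x,\Delta\rangle|)\le q/100,\qquad q=C\sqrt{d/m_0}.$$
Let $w^*$ be the smallest $0.99$-quantile of $|\langle x,\Delta\rangle|$. By Markov's inequality, $G(w^*)\le q$. If $w^*>0$, unimodality gives $\Pr\{|r|\le w^*\}\le G(w^*)\le q$.

Accept $m_0$ more rows, and let $\hat w$ be their $\lceil2qm_0\rceil$-th smallest absolute residual. For large $C_3$, $q$ is small and $qm_0$ is large. Binomial tail bounds then show that, with probability $0.99$, both of the following hold:

- $\Pr\{|r|<\hat w\}\le4q$ for a fresh row;
- either $\hat w>w^*$ or $\hat w=w^*=0$.

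If $\hat w=0$, output $\beta_0$, which then succeeds.

Otherwise examine $n'=\lceil C_4d/\alpha\rceil$ new rows and accept those with $|r|<\hat w$. The expected number accepted is at most $4qn'$. This is at most $m/300$ when $C_3$ is large relative to $C_4$, so the budget suffices with probability $0.99$. Output a vector $\hat\beta$ that fits the largest number of these accepted rows exactly.

Let $N$ be the number of clean rows among the $n'$. For large $C_4$, with probability $0.98$ we have $N\ge C_4d/2$ and at least $0.98N$ clean rows are accepted. Almost surely no vector fits $d+1$ noisy rows, because that would impose a nontrivial linear equation on independent atomless errors. Hence $\hat\beta$ fits at least $0.98N-d\ge0.97N$ clean rows. By the VC inequality for hyperplanes, it succeeds with probability $0.99$. The failure probabilities sum to less than $0.1$. ∎

*Proof of the lower bounds.* Let $L_\beta$ have density $e^{-2|y-\beta|}$, and let $P_\beta$ be the mixture of $L_\beta$, with weight $1-\alpha$, and a point mass at $\beta$.

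First consider a scalar scheme with budget $M\ge1$. Draw $\beta$ uniformly from $[0,\mu]$, where $\mu=10^{-3}/\sqrt M$. With $w_i$ as in (4), put
$$\Gamma(y)=\sum_{i\text{ not accepted}}(1-w_i(y)).$$
For these rows $1-w_i=A_i$. Thus, when the data have law $L_0$, Theorem 1(i) gives $\mathbb E\int\Gamma\,dL_0\le M$. The density of $L_0$ is at least $1/2$ on $[0,\mu]$, so the prior average of $\mathbb E\Gamma(\beta)$ is at most $2M/\mu$.

Under $L_0$ the estimate is independent of $\beta$. The event
$$E_\beta=\{\hat\beta\ne\beta,\ \Gamma(\beta)\le100M/\mu\}$$
therefore has average probability at least $0.98$ under $L_0$. By (13) and Pinsker's inequality, it has average probability at least $0.97$ under $L_\beta$.

Now apply (4) with $P=P_\beta$ and $Q=L_\beta$. Each accepted row contributes at most $1/(1-\alpha)$. Since $L_\beta w_i\le1$, each other row contributes at most $\{1-\alpha(1-w_i(\beta))\}^{-1}$. If $\alpha M^{3/2}$ is below a small absolute constant, then on $E_\beta$,
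$$\frac{dT_{L_\beta}}{dT_{P_\beta}}\le\frac1{1-\alpha M-\alpha\Gamma(\beta)}\le\frac1{0.99}.$$
So the scheme recovers $\beta$ under $P_\beta$ with average probability less than $0.1$.

In dimension $d$, let $x$ be uniform on $\{e_1,\dots,e_d\}$. Put $M=\lceil2m/d\rceil+1$, and draw the coordinates of $\beta^*$ independently from the prior above. Fewer than $d/2$ coordinates receive $M$ or more accepted rows.

For each $j$, absorb the design and the rows of the other coordinates into the seed, and stop at the $M$-th acceptance for coordinate $j$. This gives a scalar scheme with budget $M$. If $\alpha M^{3/2}$ is small, the expected fraction of exactly recovered coordinates is therefore at most $0.5+0.1$. Success with probability $0.9$ requires an expected fraction of at least $0.81$. Hence $M\ge c\alpha^{-2/3}$, and so $m\ge cd\alpha^{-2/3}$ for small $\alpha$.

Finally, fix one acceptance function $a$, and let the coordinates be uniform on $[0,1]$. Given $\beta^*$, each accepted row is clean with probability at most
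$$C\alpha\,\frac{\sum_ja(e_j,\beta_j^*)}{\sum_j\int_0^1a(e_j,y)\,dy},$$
where $0/0=0$. The prior mean of this bound is at most $C\alpha$. The posterior of $\beta_j^*$ has no atoms outside the accepted responses for coordinate $j$. Almost surely, then, recovering that coordinate requires an accepted clean row. It follows that $0.81d\le C\alpha m$. ∎

**Remark 6.** The exponent reflects two equal uses of the budget. A pilot with $m$ rows raises the clean fraction from $\alpha$ to about $\alpha\sqrt{m/d}$, and another $m$ rows must then contain about $d$ clean ones. Localizing with a median before searching for a cluster is a known device for heteroscedastic data [28]; see [29], [30] for full-data results. Theorem 6 shows that it uses a subsampling budget optimally. It also shows that the absence of a pilot in Theorem 2 does not extend to general nonconvex models.

## VI. Discussion and Future Research

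We have determined the minimax error of adaptive, response-dependent subsampling for linear functionals on convex models and for heavy-tailed regression, together with the optimal budget for recovery from a clean fraction. In each problem, independent acceptance after at most a uniform pilot sample is optimal up to constants. Which rows to keep depends on the noise. Large residuals should be favored when only moments are known, and small residuals when the noise is symmetric and unimodal with a clean component.

The lower bounds rely on rejected rows leaving no trace other than their rejection. They do not cover algorithms that accumulate statistics of discarded responses. Several questions remain open within the model: the exact constant in Theorem 3 for a given law, a counterpart of Theorem 2 for general vector parameters, and whether the budget in Theorem 6 can be reached in polynomial time.

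## References

[1] T. Gong, Y. Dong, H. Chen, B. Dong, and C. Li, "Markov subsampling based on Huber criterion," arXiv:2112.06134, 2021.

[2] Y. Zhang, J. Duchi, and M. Wainwright, "Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates," *J. Mach. Learn. Res.*, 2015.

[3] P. Ma, M. Mahoney, and B. Yu, "A statistical perspective on algorithmic leveraging," *J. Mach. Learn. Res.*, 2015.

[4] R. Zhu, "Gradient-based sampling: An adaptive importance sampling for least-squares," *NeurIPS*, 2016.

[5] D. Ting and E. Brochu, "Optimal subsampling with influence functions," *NeurIPS*, 2018.

[6] H. Wang, R. Zhu, and P. Ma, "Optimal subsampling for large sample logistic regression," *J. Amer. Statist. Assoc.*, 2018.

[7] W. Fithian and T. Hastie, "Local case-control sampling: Efficient subsampling in imbalanced data sets," *Ann. Statist.*, 2014.

[8] P. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, 1964.

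[9] Q. Sun, W.-X. Zhou, and J. Fan, "Adaptive Huber regression," *J. Amer. Statist. Assoc.*, 2020.

[10] A. Tajdini, J. C. H. Lee, J. Scarlett, and K. Jamieson, "Optimal linear regression without a variance," arXiv:2611.27983, 2026.

[11] Y. Wang, A. W. Yu, and A. Singh, "On computationally tractable selection of experiments in measurement-constrained regression models," *J. Mach. Learn. Res.*, 2017.

[12] M. Dereziński, K. Clarkson, M. Mahoney, and M. Warmuth, "Minimax experimental design: Bridging the gap between statistical and worst-case approaches to least squares regression," *COLT*, 2019.

[13] T. Armstrong, "Asymptotic efficiency bounds for a class of experimental designs," arXiv:2205.02726, 2022.

[14] C. Rago, P. Willett, and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, 1996.

[15] W. P. Tay, J. Tsitsiklis, and M. Win, "Asymptotic performance of a censoring sensor network," *IEEE Trans. Inf. Theory*, 2007.

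[16] D. Donoho and R. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

[17] A. Rohde and L. Steinberger, "Geometrizing rates of convergence under local differential privacy constraints," *Ann. Statist.*, 2020.

[18] A. Owen, "A robust hybrid of lasso and ridge regression," *Contemp. Math.*, 2007.

[19] D. Horvitz and D. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, 1952.

[20] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 1953.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[23] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[24] L. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

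[25] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Ann. Statist.*, 2009.

[26] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[27] P. Rousseeuw and M. Hubert, "Regression depth," *J. Amer. Statist. Assoc.*, 1999.

[28] F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi, "Learning entangled single-sample Gaussians," *SODA*, 2014.

[29] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," *STOC*, 2024.

[30] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.
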